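\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{latexsym,amssymb,amsmath,theorem}

\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\CTL}{\mathrm{CTL}}
\newcommand{\ATL}{\mathrm{ATL}}
\newcommand{\SPTC}{\mathrm{SPTC}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Ag}{\Sigma}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\Max}{\mathop{\mathrm{Max}}\nolimits}
\newcommand{\down}{{\downarrow}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\angles}[1]{\langle#1\rangle}
\def\defeq{{\,\hat{=}\,}}
\newcommand{\parag}[1]{\vspace{2mm}\noindent{\bf #1}\ }

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
{\theorembodyfont{\upshape}\newtheorem{definition}[proposition]{Definition}}
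{\theorembodyfont{\upshape}\newtheorem{example}[proposition]{Example}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\dashv$\medskip}

\title{Renegotiation-Proof Standards for Temporary Coalitions\\
Exist in Infinite Concurrent Games with Solvable Steps\\ and Finitely Many Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study infinite concurrent multiplayer games in which coalitions last for one step and the players' preferences distinguish finitely many outcomes. A renegotiation-proof standard assigns a nonempty menu of outcomes to every history. The menu must consist of exactly the Pareto-optimal outcomes among those of the infinite plays which can be protected from temporary coalitions by threats taken from the menus. This condition is circular and not monotone. For one-step solution concepts given by proposals and objections, we prove that standards exist for all such preferences if and only if the concept is solvable at every state. No continuity or measurability of the objectives is needed. It follows that all games with finitely many outcomes have standards for a concept in which coalitions move away from a status quo. For the core, with a family of permitted coalitions that includes the singletons, this holds exactly when the family is strongly balanced. In finite models with $\LTL$-definable objectives and a solvable concept, a standard and a finite-memory strategy profile which implements it can be computed. Existence fails if menus may depend only on the current state, or if renegotiation may bring in threats from outside the menus.
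\end{abstract}

\noindent{\bf keywords:} temporary coalitions, renegotiation, the core, ordered objectives, rational synthesis, concurrent multiplayer games.

\section*{Introduction}

The coalitions of Alternating-time Temporal Logic ($\ATL$, \cite{AHK02}) stay together for the whole of a play. Guelev \cite{Gue20} proposed a notation, based on quantified $\CTL^*$, for players who regroup at every step and keep their own long term objectives. Each player has finitely many objectives, ordered by preference. The notation allows solution concepts with temporary coalitions to be written down and checked on a given finite model. It does not tell which concepts can be relied on to have solutions.

In a game of finite duration this is settled by backward induction. A temporary coalition judges its step by the outcomes which are expected after it dissolves, and these are known already. Backward induction also takes care of {\em renegotiation}. Players who can form coalitions at any time can hardly be expected to carry out a threat if all of them prefer some other self-enforcing continuation. Therefore only the Pareto-optimal continuations are kept at every history \cite{BPW87,BR89}.

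In an infinite game with temporal objectives the induction has nowhere to start, and a solution of its equations can be wrong in two ways. It can promise an outcome whose achievement is postponed forever. It can also overlook an outcome which everybody prefers, because no finite number of steps brings it about. Repairing one fault can create the other. A newly admitted outcome displaces the outcomes which it dominates, and these may be the threats on which further outcomes depend.

In this paper we prove that both faults can be avoided together. We call an assignment of menus of outcomes to histories a {\em renegotiation-proof standard}, if every menu is exactly the Pareto frontier of the infinite plays that can be sustained by threats from the menus. The one-step solution concept is a parameter, given by a list of proposals and the objections which coalitions may raise to them. Our main result, Theorem \ref{main}, is that standards exist for all preferences with finitely many outcomes iff the one-step concept has a solution at every state, however the players order the next states. Thus the infinite horizon adds no obstacle to those present in a single step. To our knowledge, this is new even for turn-based games without coalitions.

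We then identify concepts which need no assumption on the transitions of the model. In particular, we determine the families of permitted coalitions for which the temporary coalition form of the core has standards in all games with finitely many outcomes. We also treat individual rationality, for totally ordered objectives, and synthesis, for finite models with $\LTL$-definable objectives. Finally we show that two natural stronger requirements on standards cannot be met in general. Throughout, coalitions are deterred from deviating for one step. Deterring all infinite deviations is impossible in general, already for single players \cite{SV03}.

\section{Preliminaries}

\parag{Concurrent Game Models}
Let $\Ag=\{1,\ldots,N\}$ be the set of players. A {\em coalition} is a nonempty $\Gamma\subseteq\Ag$, and $-\Gamma\defeq\Ag\setminus\Gamma$. A concurrent game model (CGM) is a tuple $M=\angles{W,w_I,\angles{\Act_i:i\in\Ag},\delta}$. Here $W$ is a possibly infinite set of states, $w_I\in W$ is the initial state, the sets of actions $\Act_i$ are finite and nonempty, $\Act_\Gamma\defeq\prod_{i\in\Gamma}\Act_i$, and $\delta:W\times\Act_\Ag\to W$ is the transition function. The elements of $\Act_\Ag$ are {\em decisions}. For $w\in W$ and $\bm b\in\Act_\Gamma$ we put
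\[\Succ(w)\defeq\{\delta(w,\bm a):\bm a\in\Act_\Ag\},\qquad
D_w(\bm b)\defeq\{\delta(w,\bm b\cup\bm c):\bm c\in\Act_{-\Gamma}\}.\]
{\em Histories} and {\em plays} are the finite and the infinite paths of states from $w_I$. The histories form a tree whose branches are the plays. We identify the children of a history that ends at $w$ with the elements of $\Succ(w)$.

\parag{Ordered objectives}
A {\em game} consists of a CGM, a finite set $\Theta$ of {\em outcomes}, an arbitrary function $\out$ from plays to $\Theta$, and strict partial orders $<_i$ on $\Theta$, $i\in\Ag$. We read $\theta<_i\eta$ as {\em $i$ prefers $\eta$ to $\theta$}. The games of \cite{Gue20} are those where $W$ is finite and every $\out^{-1}(\theta)$ is $\LTL$-definable. An outcome there is a tuple of objectives, one for each player.

A {\em Pareto order} is a partial order $\sqsubseteq$ on $\Theta$ such that, for all $i$,
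\begin{equation}\label{pareto}
\theta\sqsubseteq\theta'\mbox{ and }\theta'<_i\eta\mbox{ imply }\theta<_i\eta.
\end{equation}
The main example is given by $\theta\sqsubset\theta'$ iff $\theta<_i\theta'$ for all $i$. The coordinatewise order on tuples of objectives is another. Every game is assumed to come with a fixed Pareto order. For $S\subseteq\Theta$, $\Max S$ is the set of the $\sqsubseteq$-maximal elements of $S$, and $\down S$ is the downward closure of $S$. A {\em menu} is a nonempty $\sqsubseteq$-antichain. We often use that $S\subseteq S'\subseteq\down S$ implies $\Max S=\Max S'$.

\parag{Strategy profiles with temporary coalitions}
Following \cite{Gue20}, such a profile ($\SPTC$) $s$ maps every history to a decision and a partition of $\Ag$ into coalitions. The {\em value} $\val_s(h)$ is the outcome of the play which starts with $h$ and then follows the decisions of $s$.

\section{Stable Temporary Coalitions and Renegotiation-Proof Standards}

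In this section we fix a format for one-step solution concepts, define standards and state the main result.

\begin{definition}
A {\em scheme} for $M$ provides a finite set of {\em proposals} at every state $w$. A proposal specifies a decision $\bm a$, a partition of $\Ag$, and a set of {\em objections} $\angles{\Gamma,D}$, where $\Gamma$ is a coalition and $\emptyset\neq D\subseteq\Succ(w)$. Its {\em target} is $u=\delta(w,\bm a)$. Given strict partial orders $\prec_i$ on $\Succ(w)$, objection $\angles{\Gamma,D}$ is {\em justified}, if $u\prec_i x$ for all $i\in\Gamma$ and $x\in D$. A proposal is {\em acceptable}, if none of its objections is justified. The scheme is {\em solvable}, if every state has an acceptable proposal for every choice of linear orders $\prec_i$.
\end{definition}
A solvable scheme has acceptable proposals for partial orders too, since these can be extended to linear ones. Here are three kinds of schemes. In the last two, $\K$ is a family of permitted coalitions.

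\parag{Equilibrium schemes}
Every pair of a decision $\bm a$ and a partition $C$ is a proposal. Its objections are $\angles{\Gamma,\{\delta(w,\bm b\cup\bm a|_{-\Gamma})\}}$, $\bm b\in\Act_\Gamma$, for the coalitions $\Gamma$ which are allowed to break away from $C$. These include the singletons and may include, e.g., the parts and the unions of the members of $C$. Equilibrium schemes are solvable in turn-based models, where the player to move can be given that player's best successor.

\parag{Core schemes}
Let $\K$ contain the singletons. Every pair of a decision and a partition $C\subseteq\K$ is a proposal. Its objections are $\angles{\Gamma,D_w(\bm b)}$ for all $\Gamma\in\K$ and $\bm b\in\Act_\Gamma$. Thus an objecting coalition must gain whatever the other players do at that step.

\parag{Status quo schemes}
These are modelled on \cite{KR03,Var11}. Fix a default decision $\bm d$ at $w$, and let $E_\Gamma\defeq\{\delta(w,\bm b\cup\bm d|_{-\Gamma}):\bm b\in\Act_\Gamma\}$. One proposal is to carry out $\bm d$ with nobody allied. Its objections are $\angles{\Gamma,\{x\}}$ for $\Gamma\in\K$, $x\in E_\Gamma$. In each of the other proposals, a single $\Gamma\in\K$ forms and the decision is some $\bm b\cup\bm d|_{-\Gamma}$. The objections are then $\angles{\Gamma,\{x\}}$ for $x\in E_\Gamma$, and $\angles{\{i\},\{\delta(w,\bm d)\}}$ for $i\in\Gamma$. In words, the coalition must have no better agenda, and each member can veto its formation.

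\parag{Stability}
Fix a game and a scheme. A function $\ell:\Succ(w)\to\Theta$ induces the orders $x\prec_i x'\leftrightarrow\ell(x)<_i\ell(x')$. We call a proposal {\em acceptable for $\ell$}, if it is acceptable for these orders. An $\SPTC$ $s$ is {\em stable}, if at every history $h$ it prescribes the decision and the partition of a proposal which is acceptable for the function $x\mapsto\val_s(hx)$.

\begin{example}
Three players move around a cycle $w_0,w_1,w_2$. At $w_k$ they decide by majority whether to stop with outcome $\theta_k$. Their preferences are linear and such that a majority prefers $\theta_{k+1}$ to $\theta_k$, with indices modulo $3$. Never stopping is worst for everybody. A permanent coalition of two can enforce any $\theta_k$, so every outcome is blocked by some permanent coalition. However, stopping exactly at the even moments is stable in the core scheme with all coalitions permitted. At an even moment $k$ the alternative to $\theta_k$ is $\theta_{k+2}=\theta_{k-1}$, and at an odd moment $k$ a majority prefers to wait for $\theta_{k+1}$.
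\end{example}

Stability alone is a weak requirement. Let a single player move freely between a $p$-state and a $\neg p$-state, with the objective $\Box\Diamond p$. Avoiding $p$ forever is stable, as no single step changes the outcome. Outcomes therefore need to be compared with those of entire alternative plays.

\begin{definition}\label{standard}
Let $B$ assign a menu to every history. A play $\pi$ which extends $h$ is {\em sustainable from $h$}, if the following holds for all prefixes $h'u$ of $\pi$ where $u\in W$ and $h'$ extends or equals $h$. Some proposal with target $u$ is acceptable at $h'$ for some $\ell$ such that $\ell(u)=\out(\pi)$ and $\ell(x)\in B(h'x)$ for $x\neq u$. We call $B$ a {\em renegotiation-proof standard}, or just a {\em standard}, if for all $h$
\begin{equation}\label{fix}
B(h)=\Max\{\out(\pi):\pi\mbox{ is sustainable from }h\}.
\end{equation}
\end{definition}
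Every outcome on a menu is then achieved by an actual play. Furthermore, at no history can the players find a Pareto-better agreement, however long, which could be enforced by the threats of the standard. In the one-player game above, the only standard has $\Box\Diamond p$ achieved from every history.

\begin{lemma}\label{mono}
Let a proposal with target $u$ be acceptable for $\ell$. Let $\ell(u)\sqsubseteq\ell'(u)$ and $\ell'(x)\in\{\ell(x),\ell'(u)\}$ for all $x\neq u$. Then the proposal is acceptable for $\ell'$.
\end{lemma}
\begin{proof}
If $\ell'(u)<_i\ell'(x)$, then $\ell'(x)=\ell(x)$, and $\ell(u)<_i\ell(x)$ by (\ref{pareto}). Hence an objection which is justified for $\ell'$ is justified for $\ell$.
\end{proof}

\begin{proposition}\label{implement}
Let $B$ be a standard and $\theta\in B(w_I)$. Then there is a stable $\SPTC$ $s$ such that $\val_s(w_I)=\theta$ and $\val_s(h)\in B(h)$ for all $h$.
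\end{proposition}
\begin{proof}
Given $h$ and $\eta\in B(h)$, choose a play with outcome $\eta$ which is sustainable from $h$. Then $\eta\in B(h')$ at all its later histories $h'$. Indeed, otherwise a play with an outcome $\eta'\sqsupset\eta$ would be sustainable from $h'$, and by Lemma \ref{mono} from $h$ too. Define $s$ along the chosen play by the proposals from Definition \ref{standard}. Repeat this at every history $h'x$ that leaves the play, for the outcome $\ell(x)\in B(h'x)$. Starting from $w_I$ and $\theta$, every history is treated after finitely many rounds, and its value is the intended one.
\end{proof}

We say that a stable $\SPTC$ with all its values on the menus {\em implements} $B$.

\begin{theorem}[existence of standards]\label{main}
Consider a CGM with a scheme. A standard exists for every initial state, every finite $\Theta$, every function $\out$, all preferences and every Pareto order iff the scheme is solvable.
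\end{theorem}
Necessity is immediate. If some linear orders on $\Succ(w)$ leave no proposal acceptable, start at $w$, let the outcome of a play be its second state, and take these orders as the preferences. Sufficiency is proved in Section \ref{induction}.

\parag{Related Work on Temporary Coalitions and Renegotiation}
For turn-based games with finitely many outcomes, the existence of profiles with no profitable one-step deviation is due to Flesch et al.\ \cite{FKM10} and Bruy\`ere et al.\ \cite{BLPR17}. It corresponds to the case of Theorem \ref{main} in which $\sqsubseteq$ is equality, and the right hand side of (\ref{fix}) is monotone in $B$. From these works we take the idea of shrinking sets of candidate labels while keeping them nonempty. The passage from a property of single steps to a property of infinite concurrent games follows the pattern of \cite{BBL21}, which is about two-player determinacy.

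The algorithmic treatment of preference from \cite{Gue20} is continued in \cite{Gue25}. Admissible strategies with temporary coalitions are synthesized in \cite{YKT25}, for co-safety goals and a leader who has at most one ally at a time. One-step coalitional deviations are studied with discounted payoffs in \cite{KR03,AL19}, and with payoffs determined by absorbing states in \cite{Var11,DV20}, where history dependence is used to obtain existence.

The term {\em standard} is borrowed from \cite{Gre90}. On games of finite duration, (\ref{fix}) amounts to the recursion of \cite{BR89} and of the two-player case of \cite{BPW87}, with an arbitrary scheme in place of Nash equilibrium. Several extensions of that recursion to infinitely repeated games with discounting are known \cite{BR89,FM89,Ash91,Ray94}. Ray \cite{Ray94} asks for a single set of payoffs which solves the one-step equation. Asheim \cite{Ash91} lets the players renegotiate to entire equilibria, with threats of their own. Definition \ref{standard} is our adaptation of these ideas to temporal objectives. Section \ref{limits} explains why it differs from both.

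\section{Backward Induction with No Last Step}\label{induction}

The proof does not mention players. Let $T$ be a rooted tree in which every node has a child, let $\angles{\Theta,\sqsubseteq}$ be a finite partial order, and let $\out$ map the branches of $T$ to $\Theta$. A {\em local rule} $F$ gives a set $F_v(\ell)$ of children of $v$ for every node $v$ and every function $\ell$ from the children of $v$ to $\Theta$, so that:
\begin{itemize}
\item[(R1)] $F_v(\ell)\neq\emptyset$;
\item[(R2)] if $u\in F_v(\ell)$, $\ell(u)\sqsubseteq\ell'(u)$ and $\ell'(x)\in\{\ell(x),\ell'(u)\}$ for $x\neq u$, then $u\in F_v(\ell')$.
\end{itemize}
(R2) is a weak form of Maskin monotonicity \cite{Mas99}. By Lemma \ref{mono}, the targets of the acceptable proposals of a solvable scheme form a local rule.

Let $u$ be a child of $v$, and let menus $B(x)$ be given at the siblings $x$ of $u$. We call $u$ {\em $\theta$-open}, if $u\in F_v(\ell)$ for some $\ell$ such that $\ell(u)=\theta$ and $\ell(x)\in B(x)$ for all siblings $x$. Importantly, this does not depend on the menu at $u$. (R1) and (R2) entail:
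\begin{itemize}
\item[(O1)] given menus at all the children of $v$, some child $u$ is $\theta$-open for some $\theta\in B(u)$;
\item[(O2)] a $\theta$-open node is $\theta'$-open for all $\theta'\sqsupseteq\theta$;
\item[(O3)] a $\theta$-open node stays so if the menus of some siblings are replaced by menus that contain $\theta$.
\end{itemize}

\parag{Regions and their solutions}
A {\em region} is a set $X$ of nodes with a {\em top}, which is a member of $X$ and an ancestor of all its other members, such that all the nodes between the top and a member are in $X$. The {\em exits} of $X$ are the children of its members which are not in $X$. They form the set $\partial X$.

Let $B$ assign menus to $X\cup\partial X$. A {\em $\theta$-route} from $v\in X$ is a downward path from $v$ whose nodes after $v$ are $\theta$-open, and which either ends at an exit $u$ with $\theta\in B(u)$, or stays in $X$ forever and determines a branch with outcome $\theta$. Let $R_X(v)$ be the set of the $\theta$ for which there is such a route. We call $B$ a {\em solution on $X$}, if
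\[B(v)=\Max R_X(v)\mbox{ for all }v\in X.\]
Given menus $m$ at the exits, a {\em solution of $\angles{X,m}$} is a solution on $X$ which extends $m$. In the tree of the histories of a game, the solutions on the whole tree are the standards. Hence Theorem \ref{main} follows from the next theorem.

\begin{theorem}\label{abstract}
For every local rule, every pair $\angles{X,m}$ has a solution.
\end{theorem}

We first show how to combine solutions, and solve the regions which are paths. A region $\{v\}$ has a unique solution, with the menu
\[\step_v(B)\defeq\Max\{\theta:\theta\in B(u)\mbox{ for some $\theta$-open child $u$ of }v\}\]
at $v$. This set is nonempty by (O1).

\begin{lemma}[grafting]\label{graft}
Let $B$ be a solution on $Y$. For every $x$ from some set of exits of $Y$, let $B_x$ be a solution on a region $Y_x$ with top $x$, such that $B_x(x)=B(x)$. Then the union of $B$ and all the $B_x$ is a solution on $Y'\defeq Y\cup\bigcup_xY_x$.
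\end{lemma}
\begin{proof}
The routes from the nodes of $Y_x$ do not change. Let $v\in Y$. A $\theta$-route in $Y$ which ends at one of the exits $x$ has $\theta\in B_x(x)$, and so can be continued in $Y_x$. Hence $R_Y(v)\subseteq R_{Y'}(v)$. If a $\theta$-route in $Y'$ enters $Y_x$, then $\theta\sqsubseteq\theta'$ for some $\theta'\in B(x)$. By (O2), its part up to $x$ is a $\theta'$-route in $Y$. Hence $R_{Y'}(v)\subseteq\down R_Y(v)$.
\end{proof}

Taking $Y=\{v\}$ shows that every solution satisfies the one-step equation $B(v)=\step_v(B)$.

\begin{lemma}\label{path}
If $X$ is a finite or infinite downward path, then $\angles{X,m}$ has a solution.
\end{lemma}
\begin{proof}
Finite paths are solved from the bottom up by Lemma \ref{graft}. Let $X=\{v_0,v_1,\ldots\}$ determine a branch with outcome $\zeta$. By grafting, it is enough to solve some tail of $X$. The openness of $v_{k+1}$ is determined by $m$, as its siblings are exits.

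Say that $\theta$ is {\em offered at $v_k$}, if $v_k$ has a child $u\in\partial X$ such that $\theta\in m(u)$ and $u$ is $\theta$-open for some choice of a menu at $v_{k+1}$. Let $P$ consist of the outcomes offered at infinitely many nodes. Let $Z\defeq\{\zeta\}$, if all but finitely many $v_k$ are $\zeta$-open, and $Z\defeq\emptyset$ otherwise. Passing to a tail, we may assume that only outcomes from $P$ are offered, and that all the $v_{k+1}$ are $\zeta$-open if $Z\neq\emptyset$. If $P=\emptyset$, then (O1) with the menu $\{\zeta\}$ at $v_{k+1}$ shows that every $v_{k+1}$ is $\zeta$-open. So $P\cup Z\neq\emptyset$.

Let $\mathcal S$ be the set of the menus $S\subseteq P\cup Z$ such that $Z\subseteq\down S$. It is finite and nonempty. If $B(v_{k+1})\in\mathcal S$, then $\step_{v_k}(B)\in\mathcal S$, where the condition on $Z$ follows from (O2). By K\"onig's Lemma, $m$ has an extension $B$ such that $B(v_k)=\step_{v_k}(B)\in\mathcal S$ for all $k$. We check that $B(v_k)\subseteq R_X(v_k)\subseteq\down B(v_k)$.

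Let $\theta\in B(v_k)$, and let no finite $\theta$-route start at $v_k$. By induction on $j\geq k$, no child $u\in\partial X$ of $v_j$ with $\theta\in m(u)$ is $\theta$-open, and therefore $v_{j+1}$ is $\theta$-open and $\theta\in B(v_{j+1})$. By (O3), no other menu at $v_{j+1}$ would make such an exit $\theta$-open. Hence $\theta\notin P$. So $\theta=\zeta$, and $v_kv_{k+1}\ldots$ is a $\theta$-route.

Conversely, along a finite $\theta$-route, $\theta\in\down B(\cdot)$ passes from each node to its parent by (O2) and the one-step equation. If there is an infinite $\theta$-route, then $Z=\{\theta\}$, and $\theta\in\down B(v_k)$ because $B(v_k)\in\mathcal S$.
\end{proof}

\parag{Closed systems of menus}
A set $Q\subseteq\Theta$ {\em covers} $\angles{X,m}$, if it contains
\begin{itemize}
\item the outcome of every branch with a tail in $X$, and
\item every $\theta\in m(u)$, $u\in\partial X$, such that $u$ is $\theta$-open for some extension of $m$ by menus on $X$.
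\end{itemize}
Then the menus of any solution at the nodes of $X$ are subsets of $Q$. Also $Q\neq\emptyset$: either $X$ contains an infinite path, or (O1) applies at a node all of whose children are exits.

Let $Q$ cover $\angles{X,m}$. A {\em system over $Q$} is a function $A$ which gives a nonempty set $A(v)$ of menus contained in $Q$ for every $v\in X$. We put $A(u)\defeq\{m(u)\}$ for $u\in\partial X$. Directly from the definitions,
\begin{equation}\label{cover}
\mbox{if $Y\subseteq X$ is a region and $n(x)\in A(x)$ for all $x\in\partial Y$, then $Q$ covers $\angles{Y,n}$.}
\end{equation}
An {\em $A$-piece} is a solution of any $\angles{Y,n}$ as in (\ref{cover}). The system $A$ is {\em closed}, if $B(v)\in A(v)$ for every $A$-piece $B$ with top $v$. Then $B(y)\in A(y)$ at all the nodes $y$ of the piece, since its part from $y$ downwards is an $A$-piece too. By (\ref{cover}), the {\em full} system over $Q$, which allows all the menus contained in $Q$, is closed. We put
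\[U(A)\defeq\bigcup\{\down S:S\in A(v),\ v\in X\}.\]

\medskip
\noindent{\bf Proof of Theorem \ref{abstract}:}
We prove that $\angles{X,m}$ has a solution whenever $Q$ covers it and $A$ is a closed system over $Q$. We use induction on the pair $\angles{|Q|,|U(A)|}$ in the lexicographic order, for all $\angles{X,m}$ simultaneously. The theorem is the case of the full system over $\Theta$.

The pointwise intersection of a chain of closed systems is a closed system, because there are finitely many menus. By Zorn's Lemma, we may assume that $A$ is minimal among the closed systems. Passing to a subsystem does not increase $|U(A)|$.

Let $B$ be an $A$-piece on $Y$ with top $v$. We define two properties, one for each of the faults described in the Introduction.
\begin{itemize}
\item $B$ {\em keeps} $\theta$, if either $\theta\notin B(v)$, or some $\theta$-route from $v$ in $Y$ is infinite or ends in $\partial X$.
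\item $B$ {\em seals} $\theta$, if either $\theta\in\down B(v)$, or no downward path from $v$ whose nodes after $v$ are $\theta$-open reaches $\partial Y\cap X$.
\end{itemize}

\noindent{\em Claim 1. For all $\theta\in Q$, $v\in X$ and $S\in A(v)$, some $A$-piece with top $v$ and menu $S$ at $v$ keeps $\theta$.}

Let $A'(v)$ consist of the menus at $v$ of the $A$-pieces with top $v$ which keep $\theta$. Then $A'(v)\subseteq A(v)$, since $A$ is closed. By minimality, it suffices to show that $A'$ is a closed system.

We first show that $A'(v)\neq\emptyset$. Choose any $n(x)\in A(x)$ for all $x\in X\cup\partial X$. Call a node $u$ below $v$ {\em good}, if $\theta\in n(u)$ and $u$ is $\theta$-open under $n$. Suppose that some path from $v$ through good nodes ends in $\partial X$, or is infinite with outcome $\theta$. Its nodes in $X$ form a region. Solve this region by Lemma \ref{path}, with $n$ at the exits. The siblings of the nodes of the path retain their menus, so the path is a $\theta$-route. Hence this piece keeps $\theta$.

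Otherwise let $Y$ consist of $v$ and the nodes reachable from $v$ through good nodes. Then $Y\subseteq X$, and no branch with a tail in $Y$ has outcome $\theta$. Consider an exit $u$ of $Y$ with $\theta\in n(u)$. If $u$ were $\theta$-open for $n$ on $\partial Y$ and some menus on $Y$, then it would be $\theta$-open under $n$ by (O3), since its siblings in $Y$ are good. But then $u$ would be in $Y$. Together with (\ref{cover}), this shows that $Q\setminus\{\theta\}$ covers $\angles{Y,n|_{\partial Y}}$. The induction hypothesis, for the full system over $Q\setminus\{\theta\}$, gives a solution. It is an $A$-piece whose menu at $v$ omits $\theta$, so it keeps $\theta$.

To show that $A'$ is closed, take an $A'$-piece $B$ with top $v$. At each of its exits in $X$, graft an $A$-piece which keeps $\theta$ and has the same menu there. The result is an $A$-piece with menu $B(v)$ at $v$. If $\theta\in B(v)$, take a $\theta$-route from $v$ in $B$. If this route ends at some $x\in X$, then $\theta\in B(x)$, and the piece grafted at $x$ continues it to a route which is infinite or ends in $\partial X$. So the result keeps $\theta$, and $B(v)\in A'(v)$.

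\medskip
\noindent{\em Claim 2. For all $\theta\in U(A)$, $v\in X$ and $S\in A(v)$, some $A$-piece with top $v$ and menu $S$ at $v$ seals $\theta$.}

Define $A'$ as before, with sealing in place of keeping. Again it suffices to show that $A'$ is a closed system.

To show that $A'(v)\neq\emptyset$, call a node {\em possibly open}, if it is $\theta$-open for some choice of menus from $A$ at its siblings. Let $Y$ consist of $v$ and the nodes of $X$ which are reachable from $v$ through possibly open nodes. Suppose that $\theta\in\down S'$ for some $y\in Y$ and $S'\in A(y)$. If $y=v$, then Claim 1 gives an $A$-piece with menu $S'$ at $v$, and this piece seals $\theta$. If $y\neq v$, consider the path from $v$ to the parent of $y$ as a region. Put $S'$ at its exit $y$. Its other exits are the siblings of the nodes after $v$ on the path to $y$. Different nodes of that path have disjoint sets of siblings, so we can choose menus from $A$ at these exits which make all those nodes $\theta$-open. By (O2), the solution $B$ from Lemma \ref{path} has $\theta\in\down B(v)$. So it seals $\theta$.

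Otherwise choose any $n(x)\in A(x)$ for $x\in\partial Y$. The restriction $A|_Y$ is a closed system over $Q$ for $\angles{Y,n}$, and $U(A|_Y)\subseteq U(A)\setminus\{\theta\}$. By the induction hypothesis, $\angles{Y,n}$ has a solution. This is an $A$-piece, so all its menus are from $A$, and its $\theta$-open nodes are possibly open. No node of $\partial Y\cap X$ is possibly open. Hence the piece seals $\theta$.

To show that $A'$ is closed, take an $A'$-piece $B$ with top $v$, and graft $A$-pieces which seal $\theta$ at all its exits in $X$. Let $\theta\notin\down B(v)$. If a path from $v$ through $\theta$-open nodes reaches such an exit $x$, then $\theta\notin\down B(x)$ by (O2). Therefore the path cannot be continued through $\theta$-open nodes to an exit in $X$ of the piece grafted at $x$. So the result seals $\theta$, and $B(v)\in A'(v)$.

\medskip
\noindent{\em The construction.} Arrange the tasks {\em keep $\theta$}, $\theta\in Q$, and {\em seal $\theta$}, $\theta\in U(A)$, in a sequence where each occurs infinitely often. At stage $0$, take an $A$-piece which has the same top as $X$ and performs task $0$. Let $X_k$ be the region obtained after stage $k$. At stage $k+1$, graft an $A$-piece which performs task $k+1$ at every node of $\partial X_k\cap X$. The two claims provide pieces with the required top menus. Since $X_k$ contains the nodes of $X$ at distance at most $k$ from the top, this defines an extension $B$ of $m$ to $X\cup\partial X$. All its menus are from $A$, and it is a solution on every $X_k$ by Lemma \ref{graft}. It remains to check that $B(v)\subseteq R_X(v)\subseteq\down B(v)$ for $v\in X$.

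Let $\theta\in B(v)$, and follow a $\theta$-route in the piece which contains $v$. If it ends at some $x\in X$, then $\theta\in B(x)$, and we continue by a $\theta$-route in the piece with top $x$, and so on. If we reach a stage whose task is to keep $\theta$, we use a route which is infinite or ends in $\partial X$. After finitely many pieces we have a $\theta$-route in $X$.

Conversely, consider a $\theta$-route from $v$ in $X$. If it is a route in some $X_k$, then $\theta\in\down B(v)$. Otherwise it is infinite and leaves every $X_k$. Regard it as a region and solve it by Lemma \ref{path}, with $B$ at the exits. It is still a $\theta$-route in the resulting $A$-piece. Since $A$ is closed, $\theta\in U(A)$. Hence we can choose $k$ such that $v\in X_k$ and task $k+1$ is to seal $\theta$. The route leaves $X_k$ at the top $x$ of a piece of stage $k+1$, and it leaves that piece at an exit in $X$. As the piece seals $\theta$, we have $\theta\sqsubseteq\theta'$ for some $\theta'\in B(x)$. By (O2), the part of the route up to $x$ is a $\theta'$-route in $X_k$. So $\theta\in\down B(v)$.\hfill$\dashv$

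\section{Standards for Particular Solution Concepts}

Theorem \ref{main} reduces the existence of standards to questions about one step. We now answer these for the status quo and the core schemes. Recall that games have finitely many outcomes by definition.

\parag{The Status Quo}
These schemes impose no condition on the model or on the permitted coalitions.
\begin{corollary}
Every game has a standard for every status quo scheme.
\end{corollary}
\begin{proof}
Fix linear orders on $\Succ(w)$. If the default proposal is not acceptable, then for some $\Gamma\in\K$ there are successors in $E_\Gamma$ which all members of $\Gamma$ prefer to $\delta(w,\bm d)$. Among these take the best one for some fixed member. A proposal by $\Gamma$ with this target is acceptable.
\end{proof}

\parag{The Core}
A family $\mathcal B$ of coalitions is {\em balanced}, if there are weights $\lambda_\Gamma>0$, $\Gamma\in\mathcal B$, such that $\sum_{\Gamma\ni i}\lambda_\Gamma=1$ for every $i\in\Ag$. A family is {\em strongly balanced}, if each of its balanced subfamilies contains a partition of $\Ag$. The connected subsets of a tree on $\Ag$ are an example \cite{LOW92}. This covers the coalitions of a leader with one ally from \cite{YKT25}. The one-step content of the next theorem is the criterion of Kaneko and Wooders \cite{KW82}, which we derive in the form needed here.

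\begin{theorem}[the core with temporary coalitions]
Let $\K$ contain the singletons. Every game with players $\Ag$ has a standard for the core scheme of $\K$ iff $\K$ is strongly balanced. Games in which every state has at most two successors have such a standard for every $\K$.
\end{theorem}
\begin{proof}
We use the following consequence of Scarf's Lemma \cite{AF03}. Let every vertex $i$ of a finite hypergraph have a linear order $\leq^i$ on the edges which contain it. Then there are weights $y_e\geq0$ with sum at most $1$ at every vertex, such that every edge $e$ has a vertex $i$ with $\sum_{f\geq^ie}y_f=1$. Parallel edges may be allowed, as one sees by adding a private vertex to each edge.

Let $\K$ be strongly balanced, and fix linear orders on $\Succ(w)$. Take an edge with vertex set $\Gamma$ for all $\Gamma\in\K$ and $\bm b\in\Act_\Gamma$. Let $i$ order edges by $i$'s worst element of $D_w(\bm b)$, with ties broken arbitrarily. The singleton edges force the weights to have sum $1$ at every player. Hence the coalitions of the edges of positive weight form a balanced family, which contains a partition. Choose an edge of positive weight for each member of this partition, and combine their actions into a proposal, with target $u$. Every edge $e=\angles{\Gamma,\bm b}$ has a member $i$ all of whose edges of positive weight are $\geq^ie$. For this $i$, $u$ is at least as good as the worst element of $D_w(\bm b)$. So the proposal is acceptable, and Theorem \ref{main} applies.

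Conversely, let $\mathcal B\subseteq\K$ be balanced and contain no partition. Consider a game of one step. Every player names a $\Gamma\in\mathcal B$ which contains that player, and a vector of nonnegative integer payoffs for $\Gamma$ with sum at most $N^2|\Gamma|$. If all the members of $\Gamma$ name the same pair, they receive these payoffs. The other players receive $0$. The resulting vector $z$ is the next state, which is absorbing, and is the outcome. The coalitions which form are disjoint and cannot cover $\Ag$. Hence $\sum_iz_i\leq N^2(N-1)$, and
\[\sum_{\Gamma\in\mathcal B}\lambda_\Gamma\Big(N^2|\Gamma|-\sum_{i\in\Gamma}z_i\Big)=N^3-\sum_{i\in\Ag}z_i\geq N^2.\]
Since $\sum_\Gamma\lambda_\Gamma\leq N$, one of the differences in parentheses is at least $N$. The respective $\Gamma$ can guarantee $z_i+1$ to each member $i$. So no proposal is acceptable, and there is no standard.

Finally, suppose that a state has just two successors, and proposals with either target meet justified objections. Then the two objecting coalitions have opposite preferences, so they are disjoint, and they can enforce different successors. This is impossible. With one successor, no objection is justified.
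\end{proof}

\parag{Individual Rationality}
A player may also consider leaving all coalitions for good. Let the preferences be given by integer payoffs $\mu_i$, that is, $\theta<_i\eta$ iff $\mu_i(\theta)<\mu_i(\eta)$. Let $\gamma_i(h)$ be the greatest payoff which some strategy of $i$ guarantees from $h$, whatever the others do. A play $\pi$ is {\em individually rational from $h$}, if $\mu_i(\out(\pi))\geq\gamma_i(h')$ for all $i$ and all its histories $h'$ from $h$ on.

\begin{theorem}\label{ir}
Let the preferences be given by payoffs, and let the scheme be a solvable core or equilibrium scheme. Then there is an assignment $B$ of menus such that, for all $h$,
\[B(h)=\Max\{\out(\pi):\pi\mbox{ is sustainable and individually rational from }h\}.\]
\end{theorem}
\begin{proof}
Every $i$ has a strategy $\tau_i$ which guarantees $\gamma_i(h)$ from every $h$. To obtain it, assign an optimal strategy to each history, letting a child inherit its parent's strategy whenever that is still optimal. Let $\tau_i$ act at each history as the assigned strategy does. Along a play consistent with $\tau_i$, $\gamma_i$ does not decrease, and the assigned strategy changes only when $\gamma_i$ increases. So it changes finitely often, and $\tau_i$ is as required.

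At a history $h$ which ends at $w$, let $D_i\defeq D_w(\tau_i(h))$. Given $\ell$, let $i$ rank a successor $x$ by the {\em score} $\max\{\mu_i(\ell(x)),\gamma_i(h)-\frac12\}$ if $x\in D_i$, and $\mu_i(\ell(x))$ otherwise. Let $F_h(\ell)$ consist of the targets of the proposals which are acceptable for these rankings. (R1) holds by solvability. In the situation of (R2), the scores of $u$ do not decrease, by (\ref{pareto}). The new score of any $x\neq u$ is at most the greater of its old score and the new score of $u$. So no successor overtakes $u$, and (R2) holds. Let $B$ be a solution on the whole tree for $F$.

Suppose that a $\theta$-route from $h$ has $\mu_i(\theta)<\gamma_i(h)$. In both kinds of schemes, every proposal has an objection $\angles{\{i\},D}$ with $D\subseteq D_i$. This objection would be justified if the route's next state $u$ were outside $D_i$. So $u\in D_i$ and $\gamma_i(hu)\geq\gamma_i(h)$. Repeating the argument shows that the route is consistent with $\tau_i$, which contradicts $\mu_i(\theta)<\gamma_i(h)$. Hence all routes are individually rational, and $\mu_i(\eta)\geq\gamma_i(h)$ for all $h$ and $\eta\in B(h)$.

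Since $\gamma_i(hx)\geq\gamma_i(h)$ for $x\in D_i$, scores equal payoffs for the outcomes on the menus and for the outcome of an individually rational play. So the routes are exactly the sustainable individually rational plays.
\end{proof}

\parag{Subgame Perfection}
Let the preferences be given by payoffs, and let all the sets $\{\pi:\mu_i(\out(\pi))>r\}$ be open. This is so, e.g., if payoffs increase with the set of the co-safety goals achieved. Then an $\SPTC$ $s$ which is stable for an equilibrium scheme is a subgame-perfect equilibrium, by the usual argument, cf.\ \cite{FKM10}. Indeed, $\mu_i(\val_s(\cdot))$ does not increase along a play on which only $i$ deviates, whereas a strictly better play would have a prefix with only strictly better continuations. Thus, for such payoffs and a solvable equilibrium scheme, the standards of Theorem \ref{main} are implemented by subgame-perfect equilibria.

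\parag{Synthesis for $\LTL$-definable Objectives}
The proof of Theorem \ref{abstract} uses the Axiom of Choice. In the setting of \cite{Gue20}, its conclusion can be made effective.

\begin{corollary}
Given a finite CGM, a solvable scheme, preferences, a Pareto order, and $\LTL$ formulas or B\"uchi automata for the sets $\out^{-1}(\theta)$, one can compute a finite automaton which reads histories and outputs a standard and an $\SPTC$ that implements it.
\end{corollary}
\begin{proof}
A pair $\angles{B,s}$ is a labelling of the tree of histories by letters from a finite alphabet. Openness is a condition on the labels of siblings. The existence of a $\theta$-route from $h$ and the equality $\val_s(h)=\theta$ are expressible by quantifying over a branch. So the property that $B$ is a standard and $s$ implements it is definable in monadic second-order logic. It is satisfiable by Theorem \ref{main} and Proposition \ref{implement}. By Rabin's basis theorem \cite{Rab72}, a satisfiable monadic second-order property of labellings of the unwinding of a finite graph is satisfied by a labelling which a finite automaton computes, and the automaton can be found effectively.
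\end{proof}

\section{Requirements Which Standards Cannot Meet}\label{limits}

The finiteness of $\Theta$ cannot be dropped. A single player who receives $k$ for stopping at moment $k$, and $-1$ for never stopping, has no stable profile. Neither can (R2) be dropped from Theorem \ref{abstract}. Let a player prefer stopping at some time to never stopping, and let the rule prescribe continuing unless stopping is strictly better. Then every menu must promise stopping, and no route stops.

The next example concerns the definition of standards. It uses only turn-based moves and reachability objectives, with the equilibrium scheme in which only single players break away.

\begin{example}
The states $w_1,w_2,w_3,w_4$ form a cycle, in this order. At $w_j$, player $j$ either continues or stops. Stopping leads to an absorbing state with outcome $e$, $c$, $b$, $d$ for $j=1,2,3,4$, respectively. Player $5$ has no moves. Never stopping is worst for everybody. We consider two variants of the remaining preferences, where $\sim$ is indifference:
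\[\begin{array}{lll}
\mbox{both variants:} & b<_1d<_1e<_1c,\quad b<_2c<_2d<_2e, & e<_5c<_5b<_5d;\\
\mbox{variant I:} & c<_3b\sim_3e<_3d,\quad b<_4c<_4d<_4e;\\
\mbox{variant II:} & c<_3b<_3d<_3e,\quad b<_4c\sim_4d<_4e.
\end{array}\]
Let $\sqsubset$ be unanimous strict preference. Among $b,c,d,e$, only $b\sqsubset d$ holds.

The one-step equation at $w_j$ reads as follows. From the next menu take the outcomes which are at least as good for $j$ as stopping. Add the outcome of stopping, if some element of the next menu is no better for $j$. Then apply $\Max$. So never stopping is on no menu, and a menu at $w_1$ is a subset of $\{c,e\}$. Going backwards through one round gives these menus:
\[\begin{array}{c|cccc|cccc}
 & \multicolumn{4}{c|}{\mbox{variant I}} & \multicolumn{4}{c}{\mbox{variant II}}\\
\mbox{next visit to }w_1 & w_4 & w_3 & w_2 & w_1 & w_4 & w_3 & w_2 & w_1\\ \hline
e & e & b,e & c,e & c,e & e & e & e & e\\
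c & d & d & d & e & c,d & d & d & e\\
c,e & d,e & d,e & d,e & e & c,d,e & d,e & d,e & e
\end{array}\]

In variant I, the menus of any standard at $w_1$ alternate between $\{e\}$ and $\{c,e\}$, although all the visits to $w_1$ start the same subgame. So menus cannot be required to depend only on the subgame, as they do in \cite{Ray94}.

In variant II, suppose that we ask, in the manner of \cite{Ash91}, for sets $\sigma(h)$ of subgame-perfect equilibria with the following property. An equilibrium of the subgame at $h$ is in $\sigma(h)$ iff at no history $h'$ from $h$ on is its value Pareto-dominated by the outcome of a member of $\sigma(h')$. The equilibrium in which only player $1$ stops has the undominated value $e$ all around the cycle, so these sets are nonempty. The members of $\sigma(h)$ are the undominated stable one-step extensions of members at the next histories. Hence their sets of outcomes satisfy the one-step equation. By the table, they equal $\{e\}$ at all histories on the cycle. Now let players $2$ and $3$ stop, and let players $1$ and $4$ continue. This is a subgame-perfect equilibrium with values $c,c,b,c$ at $w_1,\ldots,w_4$. None of these is dominated by $e$. So it belongs to $\sigma(h)$, which is a contradiction. Hence no such $\sigma$ exists, and the restriction to threats from the menus in Definition \ref{standard} is essential.
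\end{example}

\section*{Concluding Remarks}

We have shown that, with finitely many outcomes, solvability of the single steps is enough for temporary coalitions to have a renegotiation-proof standard in an infinite concurrent game. The finiteness of the system of objectives, which \cite{Gue20} assumes for algorithmic reasons, thus also guarantees solutions for every solvable scheme. Definability of the objectives is needed only for computing them. We have not determined the complexity of that computation, or how much memory standards need. Games with chance moves are not covered, as expected values take infinitely many values and our induction is on the number of outcomes.

\end{document}
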